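\documentclass[reqno,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\Q}{\mathsf Q}
\newcommand{\D}{\mathsf D}
\newcommand{\sH}{\mathsf H}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\bsig}{\boldsymbol\sigma}
\newcommand{\bT}{\mathbf T}
\newcommand{\Bcl}{\cB_{\mathrm{cl}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oP}{o_{\PP}(1)}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\QW}{\mathcal{QW}}
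\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{deff}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Quantum Optimal Transport Barycenters of Semiclassical Densities:\\
Trace-Norm Convergence and Local Gaussian Rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the semiclassical limit of $2$-quantum Wasserstein barycenters
for non-Gaussian inputs, in both the state and the channel formulation. We
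assume that the Husimi functions of all inputs converge in $L^1$, together
with their second moments, and that the quantum minimum exceeds the classical
minimum for these Husimi functions by at most $O(\hbar)$. This covers
$W_2$-convergent inputs with Wigner--Yanase information $O(\hbar^2)$, and
Toeplitz quantizations of arbitrary bounded densities with compact support.
No regularity of the optimal maps is assumed.

Under these hypotheses, every quantum barycenter is asymptotic \emph{in trace
norm} to the Toeplitz quantization of the classical barycenter. Moreover,
every optimal coupling becomes Gaussian at the Planck scale: conditioning the
barycenter on a typical coherent state leaves each input close to a Gaussian
state, whose covariance is an explicit function of the Hessian of the Brenier
potential. The Gaussian rigidity found by Gerolin and Lin for Gaussian inputs
is therefore the local structure of the non-Gaussian problem.

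We deduce asymptotic uniqueness and a Weyl law for barycenters. Under an $L^p$
bound on one input, valid in both classes above, we also obtain an asymptotic
Brunn--Minkowski inequality for the von Neumann entropy. The order $O(\hbar)$
in the hypothesis is optimal: with any larger order, barycenters can converge
weakly while becoming orthogonal to the quantized classical barycenter.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $m,N\in\N$, set $d=2m$, and fix positive weights $(\alpha_s)_{s\in[N]}$
with sum one. The Wasserstein barycenter~\cite{AC} of probability densities
$\mathbf f=(f_s)_{s\in[N]}$ on the phase space $\R^d$, with finite second
moments, is the density $\bar f$ that attains
\begin{equation}\label{eq:classical}
\Bcl(\mathbf f):=\min_{\mu}\sum_{s=1}^N\alpha_sW_2^2(\mu,f_s).
\end{equation}
Gerolin and Lin~\cite{GL} introduced the corresponding problem for states
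$\bsig=(\sigma_s)_{s\in[N]}$ on $L_2(\R^m)$:
\begin{equation}\label{eq:quantum}
\cB_\tau(\bsig):=\min_{\rho}\sum_{s=1}^N\alpha_s\QW_{2,\tau}^2(\rho,\sigma_s),
\qquad
\QW_{2,\tau}^2(\rho,\sigma):=\min_{\pi\in\Gamma_\tau(\rho,\sigma)}
\Tr\bigl(|\hat R-\hat S|^2\pi\bigr).
\end{equation}
For $\tau=+1$, the set $\Gamma_\tau(\rho,\sigma)$ consists of the states on
$L_2\otimes L_2$ with marginals $\rho$ and $\sigma$. This is the state
formulation of~\cite{GMP,CGP}. For $\tau=-1$, it consists of the states on
$L_2\otimes L_2^*$ with marginals $\rho$ and $\sigma^\top$. This is the channel
formulation of~\cite{DPT}. The canonical vectors of the two factors satisfy
\[
[\hat R_j,\hat R_k]=i\hbar\,\Omega_{jk},\qquad
[\hat S_j,\hat S_k]=i\tau\hbar\,\Omega_{jk},
\]
where $\Omega$ is the standard symplectic matrix. For $\tau=-1$ we identify a
state on the second factor with its transpose.

\medskip\noindent
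\textbf{Beyond Gaussian inputs.} For Gaussian inputs, one of which is
faithful, the barycenter is unique and Gaussian~\cite[Thm.~2.6]{GL}. Its
Wigner function converges to the classical barycenter as $\hbar\to0$, if the
means and covariances of the inputs are fixed~\cite[Thm.~2.7]{GL}. Both proofs
start from a reduction to covariance matrices, which is not available for
other inputs. We ask:
\begin{quote}\itshape
For non-Gaussian inputs and small $\hbar$, does the classical barycenter
determine the quantum barycenter as a density operator? Does any form of
Gaussian rigidity remain?
\end{quote}

Convergence of the optimal values gives only weak convergence of barycenters.
It does not see how mass is arranged at the Planck scale $\sqrt\hbar$, and
this arrangement determines the spectrum and the entropy. The distinction
matters: Theorem~\ref{thm:sharp} below exhibits exact barycenters that converge
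weakly while concentrating near a fine lattice. We show that such behavior is
impossible as long as the quantum and classical values differ by $O(\hbar)$.
The reason is a rigidity theorem for almost optimal couplings, which forces
them to be locally Gaussian.

Comparisons between quantum and classical transport costs go back
to~\cite{GMP}; see also~\cite{DPT,GP,CH}. Lafleche~\cite{Laf} controls the
errors by the Wigner--Yanase information and compares the costs with negative
Sobolev norms. These are statements about values and weak topologies.
Caglioti, Golse and Paul prove an operator form of Brenier's equation under
assumptions on the potentials~\cite{CGP}, and show that the Toeplitz
quantization of a classical optimal plan need not be optimal~\cite{CGP2}. To
our knowledge, the Gaussian theorem of~\cite{GL} is the only earlier
semiclassical result for problem~\eqref{eq:quantum}.

\subsection*{Main contributions and organization of the paper}

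The positive results hold for \emph{admissible} inputs
(Definition~\ref{def:adm}): all Husimi functions converge strongly, and the
gap between the quantum and classical values is $O(\hbar)$.
Proposition~\ref{prop:classes} gives two classes of such inputs.

\medskip\noindent
\textbf{Trace-norm limit and local Gaussian rigidity.} All barycenters are
asymptotic in trace norm to the quantization of $\bar f$
(Theorem~\ref{thm:trace}). All optimal couplings are locally Gaussian, with an
explicit covariance (Theorem~\ref{thm:local}). Thus the two formulations have
asymptotically the same barycenter, although their couplings differ.

\medskip\noindent
\textbf{Spectrum and entropy.} Barycenters obey a Weyl law. If one Husimi
function is bounded in some $L^p$, $p>1$, their renormalized entropy converges
and satisfies a Brunn--Minkowski inequality in the limit
(Corollary~\ref{cor:spec}).

\medskip\noindent
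\textbf{Sharp threshold.} Theorem~\ref{thm:trace} fails if $O(\hbar)$ is
replaced by any larger order (Theorem~\ref{thm:sharp}).

\medskip\noindent
\textbf{Organization of the paper.} The results are stated in
Section~\ref{sec:results}. Section~\ref{sec:prelim} contains background and
the proof of Proposition~\ref{prop:classes}. Section~\ref{sec:rigid} proves a
restriction property and a rigidity theorem for almost optimal couplings.
Section~\ref{sec:limit} derives the main theorems by a blow-up argument and
ends with the counterexample. An auxiliary fact about classical potentials is
proved in Appendix~\ref{app}.

\section{Statement of the main results}\label{sec:results}

Let $\ket x$ be the coherent vector with mean $x\in\R^d$ and covariance
$\frac\hbar2\I$. The Husimi function of a trace-class operator and the
Toeplitz quantization of an integrable function are
\[
\Q_A(x):=(2\pi\hbar)^{-m}\langle x|A|x\rangle,\qquad
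\Op(f):=\int f(x)\proj x\,dx .
\]
A state has \emph{finite energy} if its Husimi function has finite second
moment. Its Wigner--Yanase information is then
$\cI(\sigma):=\sum_{j=1}^d\|[\hat R_j,\sqrt\sigma]\|_2^2$. For inputs of
finite energy, barycenters and optimal couplings exist and have finite
energy~\cite[Thm.~2.1, Prop.~2.4]{GL}. The symbol $\|\cdot\|_1$ denotes the
trace norm, the $L^1$ norm, or the total variation norm. Throughout,
$\tau\in\{\pm1\}$ is fixed and $\hbar\to0$ along a sequence.

\subsection{Admissible inputs}

\begin{deff}[Admissible inputs]\label{def:adm}
Let $f_1,\dots,f_N$ be probability densities with finite second moments. A
family of finite-energy inputs $\bsig^\hbar$ is \emph{admissible with limit
$\mathbf f$} if
\begin{align}
&\int(1+|y|^2)\,|\Q_{\sigma_s^\hbar}-f_s|\,dy\longrightarrow0,
\qquad s\in[N],\tag{H1}\label{H1}\\
&\cB_\tau(\bsig^\hbar)\le
\Bcl\bigl(\Q_{\sigma_1^\hbar},\dots,\Q_{\sigma_N^\hbar}\bigr)+O(\hbar).
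\tag{H2}\label{H2}
\end{align}
\end{deff}

The reverse of inequality~\eqref{H2} always holds, with error $d\hbar$;
see~\eqref{eq:cost}.

\begin{prop}[Two admissible classes]\label{prop:classes}
The inputs are admissible, for both values of $\tau$, in each of the
following cases.
\begin{enumerate}[label=(\alph*)]
\item For all $s$, $W_2(\Q_{\sigma_s^\hbar},f_s)\to0$ and
$\cI(\sigma_s^\hbar)=O(\hbar^2)$.
\item For all $s$, $\sigma_s^\hbar=\Op(f_s)$ and $f_s$ is bounded with compact
support.
\end{enumerate}
\end{prop}

Class (a) contains $\Op(f_s)$ whenever $\sqrt{f_s}\in H^1$, and the Gaussian
inputs of~\cite[Thm.~2.7]{GL}. The bound $\cI=O(\hbar^2)$ also holds for the
thermal states of confining Schr\"odinger operators considered
in~\cite[Sec.~1.3.1]{Laf}. Class (b) requires no continuity, no lower bound and
no geometric condition on the supports.

\subsection{Trace-norm convergence and local Gaussian rigidity}

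\begin{theorem}[Semiclassical limit in trace norm]\label{thm:trace}
Let $\bsig^\hbar$ be admissible with limit $\mathbf f$, let $\bar f$ be the
classical barycenter of $\mathbf f$, and let $\rho^\hbar$ be any barycenter of
$\bsig^\hbar$. Then
\[
\bigl\|\rho^\hbar-\Op(\bar f)\bigr\|_1\longrightarrow0 .
\]
In particular, the trace-norm diameter of the set of barycenters tends to zero.
\end{theorem}

Let $\nabla\phi_s$ be the Brenier map from $\bar f$ to $f_s$. The Alexandrov
Hessian $T_s:=D^2\phi_s$ is positive definite $\bar f$-almost everywhere. For a
matrix $T\succ0$ put
\begin{equation}\label{eq:Sigma}
\Theta(T):=T^{\frac12}\Omega T^{\frac12}+\tau\,T^{-\frac12}\Omega T^{-\frac12},
\qquad
\Sigma_\tau(T):=\tfrac12\bigl(T^2+T^{\frac12}|\Theta(T)|T^{\frac12}\bigr),
\end{equation}
where $|\Theta|=(\Theta^\top\Theta)^{1/2}$. This is a quantum covariance matrix
for $\hbar=1$, because
\[
\Sigma_\tau(T)+\tfrac{i\tau}2\Omega
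=\tfrac12T^{\frac12}(|\Theta|+i\Theta)T^{\frac12}+\tfrac12T(\I-i\Omega)T\succeq0 .
\]
We write $\vartheta(b,\Sigma)$ for the Gaussian state with mean $b$ and
covariance $\Sigma$.

\begin{theorem}[Local Gaussian rigidity]\label{thm:local}
In the setting of Theorem~\ref{thm:trace}, let $\pi_s^\hbar$ be any optimal
coupling of $\rho^\hbar$ and $\sigma_s^\hbar$, and let
\[
\sigma_s^{\hbar,x}:=\Tr_1\bigl[(\proj x\otimes\I)\pi_s^\hbar\bigr]
\big/\langle x|\rho^\hbar|x\rangle
\]
be the conditional state of the input. There are Borel maps $b_s^\hbar$,
converging to $\nabla\phi_s$ in $\bar f$-measure, such that
\begin{equation}\label{eq:local}
\int\Bigl\|\sigma_s^{\hbar,x}
-\vartheta\bigl(b_s^\hbar(x),\hbar\,\Sigma_\tau(T_s(x))\bigr)\Bigr\|_1
\bar f(x)\,dx\longrightarrow0 .
\end{equation}
For $\tau=-1$, let $\Phi_s^\hbar$ be any channel that realizes $\pi_s^\hbar$,
meaning that $\Phi_s^\hbar(\sqrt{\rho^\hbar}A\sqrt{\rho^\hbar})
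=\Tr_1[(A\otimes\I)\pi_s^\hbar]$ for all bounded $A$. Then~\eqref{eq:local}
also holds with $\Phi_s^\hbar(\proj x)$ in place of $\sigma_s^{\hbar,x}$.
\end{theorem}

For example, $\Sigma_{-1}(t\I)=\frac12(t^2+|t^2-1|)\I$ is the covariance that a
quantum-limited attenuator or amplifier of amplitude gain $t$ produces from a
coherent state. These are the optimal channels between thermal
states~\cite{DPT}. In contrast, $\Sigma_{+1}(t\I)=(t^2+\frac12)\I$ corresponds
to a heterodyne measurement followed by a coherent preparation.

\paragraph{Proof strategy: restriction, saturation and reconstruction.}
We work in units where $\hbar=1$.

\emph{Restriction.} A piece of a classical optimal plan is optimal. The usual
proof fails for quantum couplings, since a compression $M\pi M^\dagger$ need not
be dominated by $\pi$. However, the barycentric marginal is free, so it can be
measured. A Gaussian measurement of precision $L$ cuts the optimal couplings
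into pieces that are, on average, optimal up to $d/(4L^2)$. The construction
is in the spirit of IMS localization and of Eldan's stochastic
localization~\cite{Eld}.

\emph{Saturation.} We let $\hbar\to0$ and then $L\to\infty$. On a typical piece
the Brenier maps become linear and the inputs become translation invariant.
Comparison with a mixture of Gaussian couplings shows that the observables
$\hat S-T_s\hat R$ almost saturate the uncertainty relation. This is an
approximate form of the covariance slackness relation of~\cite{GL}.

\emph{Reconstruction.} Saturation yields a Stein equation for the Husimi
function of the coupling, and so a Gaussian factor. We remove this factor from
the prescribed marginal, following the idea of the reconstruction principle
in~\cite{GL}. Exact deconvolution is unstable, and we replace it by Wiener's
Tauberian theorem. Translation invariance then passes from the inputs to the
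barycenter.

\subsection{Spectrum, entropy and the sharp threshold}

Write $\Ent(\rho)=-\Tr\rho\log\rho$ and $\Ent(f)=-\int f\log f$.

\begin{coro}[Weyl law and Brunn--Minkowski inequality]\label{cor:spec}
In the setting of Theorem~\ref{thm:trace}, for each $c>0$ with
$|\{\bar f=c\}|=0$,
\[
(2\pi\hbar)^m\,\#\bigl\{\text{eigenvalues of $\rho^\hbar$ above }
c(2\pi\hbar)^m\bigr\}\longrightarrow|\{\bar f>c\}| .
\]
Suppose in addition that $\Q_{\sigma_1^\hbar}$ is bounded in $L^p$ for some
$p>1$, as it is in both cases of Proposition~\ref{prop:classes}. Then
$\Ent(\rho^\hbar)+m\log(2\pi\hbar)\to\Ent(\bar f)$, and
\begin{equation}\label{eq:BM}
\sum_{s=1}^N\alpha_s\,e^{\Ent(\sigma_s^\hbar)/d}
\le(1+o(1))\,e^{\Ent(\rho^\hbar)/d}.
\end{equation}
\end{coro}

In particular $\Ent(\rho^\hbar)\ge\sum_s\alpha_s\Ent(\sigma_s^\hbar)-o(1)$.
This is a quantum form of the convexity inequalities of McCann~\cite{McC} and
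Agueh--Carlier~\cite{AC}. The inequality without an error term is false for
general inputs. Indeed, let $m=1$ and $\tau=+1$, and take the vacuum with weight
$1-t$ and the thermal state of mean photon number one with weight $t$.
By~\cite[Cor.~2.8]{GL} the barycenter is thermal with mean photon number $t^2$,
so its entropy is $o(t)$.

\begin{theorem}[The order $\hbar$ is optimal]\label{thm:sharp}
Let $N=1$, let $f=\bar f$ be the uniform density on $[0,1]^d$, and let
$\lambda_\hbar\to\infty$ be arbitrary. There are states $\sigma^\hbar$
satisfying~\eqref{H1} and, for small $\hbar$,
$\cB_\tau(\sigma^\hbar)\le\Bcl(\Q_{\sigma^\hbar})+\lambda_\hbar\hbar$, such that
all their barycenters satisfy
\[
W_2(\Q_{\rho^\hbar},f)\longrightarrow0,\qquad
\|\rho^\hbar-\Op(f)\|_1\longrightarrow2 .
\]
\end{theorem}

Our proofs use compactness and give no rate of convergence. We do not treat
singular limits, or Toeplitz inputs whose densities are merely integrable.

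\section{Preliminaries}\label{sec:prelim}

\subsection{Husimi functions and flat sequences}

Dividing the canonical variables by $\sqrt\hbar$ reduces $\hbar$ to $1$. We
call these \emph{Planck units} and use them in this subsection. Let
$\gamma_L=\cN(0,L^2\I)$, and let $G$ always denote a standard Gaussian vector
independent of the other variables. Let $\D_hA$ be the conjugate of $A$ by the
Weyl displacement of vector $h$. We use the following standard
facts; see~\cite{Hol,Wer}.

The maps $\Q$ and $\Op$ are $\|\cdot\|_1$-contractions, and $\Q$ is injective.
The Husimi function of a state is smooth and almost everywhere positive. It
equals the Wigner function convolved with $\cN(0,\frac12\I)$. Moreover,
\begin{gather}
|\langle x|y\rangle|^2=e^{-|x-y|^2/2},\qquad \Q_{\Op(f)}=f*\gamma_1,\qquad
\Op(\Q_A)=\int\D_hA\,\gamma_1(dh),\label{eq:basic}\\
\|\Q_\sigma(\cdot-h)-\Q_\sigma\|_1\le\bigl\|\proj h-\proj0\bigr\|_1\le2|h|,
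\qquad\|\gamma_L(\cdot-h)-\gamma_L\|_1\le|h|/L.\label{eq:lip}
\end{gather}
Sets of states of bounded energy are relatively compact in trace norm. We also
use the Powers--St{\o}rmer inequality $\|\sqrt A-\sqrt B\|_2^2\le\|A-B\|_1$.

All this applies to the bipartite system as well. For a coupling $\pi$ we
write $(X,Y)$ for a random pair with density $\Q_\pi$. In general units,
\begin{equation}\label{eq:cost}
\Tr\bigl(|\hat R-\hat S|^2\pi\bigr)=\E|X-Y|^2-d\hbar .
\end{equation}

For a random vector $X$ with density $p$, put
\[
\osc(X):=\int\|p(\cdot-h)-p\|_1\,\gamma_1(dh),
\]
and let $\osc(X\mid Z)$ be the same quantity for the conditional law given $Z$.
A sequence is \emph{flat} if its $\osc$ tends to zero. Since the integrand is
subadditive in $h$, this is equivalent to $\|p(\cdot-h)-p\|_1\to0$ for every
$h$, and also to the same convergence locally uniformly in $h$.

\begin{lemma}[Tauberian deconvolution]\label{lem:wiener}
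Let $(\mathsf t_h)_{h\in\R^d}$ be a strongly continuous group of linear
isometries of a Banach space, and let $(a_n)$ be bounded. Suppose that
$\int\mathsf t_ha_n\,\gamma_L(dh)\to0$ for some $L>0$, and that
$\lim_{h\to0}\limsup_n\|\mathsf t_ha_n-a_n\|=0$. Then $a_n\to0$.
\end{lemma}

\begin{proof}
The kernels $k\in L^1(\R^d)$ with $\int k(h)\mathsf t_ha_n\,dh\to0$ form a closed
translation-invariant subspace. It contains $\gamma_L$, whose Fourier transform
has no zeros, so it is all of $L^1$ by Wiener's theorem. Let $k$ run through an
approximate identity and use the reverse Fatou lemma.
\end{proof}

\subsection{Almost coherent ensembles}

The next decomposition and its first estimate are essentially those
of~\cite{GP} and~\cite[Thm.~1.1]{Laf}.

\begin{lemma}[Almost coherent ensemble]\label{lem:ens}
Let $\sigma$ have finite energy. Put
$v_y=\sqrt\sigma\ket y/\|\sqrt\sigma\ket y\|$ and
$n(y)=\langle v_y,(|\hat R-y|^2-m\hbar)v_y\rangle\ge0$. Then
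\[
\sigma=\int\proj{v_y}\,\Q_\sigma(y)\,dy,\qquad
\int n\,\Q_\sigma=\cI(\sigma),\qquad
\int|\nabla\sqrt{\Q_\sigma}|^2\le\hbar^{-2}\cI(\sigma).
\]
Furthermore $|\langle v_y,\hat Rv_y\rangle-y|^2\le n(y)$ and
$1-|\langle y|v_y\rangle|^2\le n(y)/(2\hbar)$.
\end{lemma}

\begin{proof}
The first identity is the coherent-state resolution of the identity. Let
$\hat a_j=\hat R_{2j-1}+i\hat R_{2j}$ and $w_j=y_{2j-1}+iy_{2j}$. Then
$|\hat R-y|^2-m\hbar=\sum_j(\hat a_j-w_j)^\dagger(\hat a_j-w_j)$. This operator
has kernel $\mathbb C\ket y$ and spectral gap $2\hbar$, which gives the last two
claims. Since $(\hat a_j-w_j)\sqrt\sigma\ket y=[\hat a_j,\sqrt\sigma]\ket y$, we get
$\int n\,\Q_\sigma=\sum_j\|[\hat a_j,\sqrt\sigma]\|_2^2=\cI(\sigma)$. Finally,
$\sqrt{\Q_\sigma(y)}=(2\pi\hbar)^{-m/2}\|\sqrt\sigma\ket y\|$, so
$\|\sqrt{\Q_\sigma}(\cdot-h)-\sqrt{\Q_\sigma}\|_{L^2}
\le\|\D_h\sqrt\sigma-\sqrt\sigma\|_2$. Divide by $|h|$ and let $h\to0$ along
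each axis.
\end{proof}

\subsection{Classical barycenters}

Let $f_s$ be probability densities with finite second moments.
By~\cite[Sec.~3]{AC}, problem~\eqref{eq:classical} has a unique solution
$\bar\mu$. There are lower semicontinuous convex functions $\psi_s$, with
conjugates $\phi_s$, such that $\nabla\psi_s$ pushes $f_s$ to $\bar\mu$ and
\begin{equation}\label{eq:constraint}
\sum_s\alpha_s\phi_s(x)\le\tfrac12|x|^2\qquad\text{on }\R^d,
\end{equation}
with equality $\bar\mu$-almost everywhere. In particular each $\phi_s$ is finite.
Let $\cC$ be the closed set where equality holds, and let
$g_s(x,y)=\phi_s(x)+\psi_s(y)-x\cdot y\ge0$. Then
\begin{equation}\label{eq:dual}
\Bcl(\mathbf f)=\sum_s\alpha_s\int(|y|^2-2\psi_s)f_s,\qquad
2\sum_s\alpha_s\E g_s(X,Y_s)\le\sum_s\alpha_s\E|X-Y_s|^2-\Bcl(\mathbf f)
\end{equation}
whenever $Y_s\sim f_s$. The conjugates of any other family
satisfying~\eqref{eq:constraint} give a lower bound in the first formula.

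Let $x'\in\cC$. By~\eqref{eq:constraint}, any subgradients
$y_s'\in\partial\phi_s(x')$ satisfy $\sum_s\alpha_sy_s'=x'$. So they are unique,
and
\[
0\le\phi_s(x)-\phi_s(x')-y_s'\cdot(x-x')\le\frac{|x-x'|^2}{2\alpha_s}
\qquad\text{for all }x.
\]
Conjugating the upper bound and adding the lower bound gives
$g_s(x,y)\ge\frac{\alpha_s}2|y-y_s'|^2-(x-x')\cdot(y-y_s')$. Therefore
\begin{equation}\label{eq:gap}
\frac{\alpha_s}4|y-\nabla\phi_s(x')|^2\le g_s(x,y)+\frac1{\alpha_s}|x-x'|^2,
\qquad x'\in\cC .
\end{equation}
Hence $\nabla\phi_s$ is Lipschitz on $\cC$ and sends null subsets of $\cC$ to
null sets. It follows that $\bar\mu$ has a density $\bar f$. Let $T_s=D^2\phi_s$
and $H_s=D^2\psi_s$ be the Alexandrov Hessians. Then, $\bar f$-almost
everywhere,
\begin{equation}\label{eq:MA}
\sum_s\alpha_sT_s=\I,\qquad T_s=(H_s\circ\nabla\phi_s)^{-1}\succ0,\qquad
\bar f=(f_s\circ\nabla\phi_s)\det T_s .
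\end{equation}
The first identity follows by differentiating at density points of $\cC$. For
the others, see~\cite{McC}.

We need the following stability statement, proved in Appendix~\ref{app}. For
two marginals, Hessian convergence under regularity assumptions is due to De
Philippis and Figalli~\cite{DPF}.

\begin{prop}[Stability of the potentials]\label{prop:stab}
Let $f_s^n>0$ be probability densities with
$\int(1+|y|^2)|f_s^n-f_s|\to0$. Denote their barycenter and potentials by
$\bar f^n$ and $\psi_s^n$. Then $\|\bar f^n-\bar f\|_1\to0$, and
$\nabla\psi_s^n\to\nabla\psi_s$ in $f_s$-measure. Moreover, for every $r>0$ and
every sequence $\eps_n\downarrow0$,
\[
\sup\bigl\{\eps_n^{-1}|p-\nabla\psi_s^n(y)-H_s(y)h|:\
|h|\le r\eps_n,\ p\in\partial\psi_s^n(y+h)\bigr\}\longrightarrow0
\]
in $f_s$-measure with respect to $y$.
\end{prop}

\subsection{Proof of Proposition~\ref{prop:classes}}

\emph{Case (a).} By Lemma~\ref{lem:ens}, the functions
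$\sqrt{\Q_{\sigma_s^\hbar}}$ are bounded in $H^1$. Rellich's theorem and the
$W_2$ convergence give~\eqref{H1}, and Sobolev's inequality gives an $L^p$ bound
with $p>1$. Let $(X,Y_1,\dots,Y_N)$ be classically optimal for the Husimi
functions. Use the ensemble of $\sigma_s^\hbar$ to form the coupling
$\E[\proj X\otimes\proj{v_{Y_s}}]$. Its first marginal does not depend on $s$,
and its cost is
\[
\E|X|^2+\E|Y_s|^2-2\E\,X\cdot\langle v_{Y_s},\hat Sv_{Y_s}\rangle
\le\E|X-Y_s|^2+2\bigl(\E|X|^2\,\cI(\sigma_s^\hbar)\bigr)^{1/2}.
\]
This proves~\eqref{H2}. To justify the examples given after the proposition,
note that joint concavity of $\Tr\sqrt A\sqrt B$~\cite{Lieb} gives
$\|\sqrt{\Op(f)}-\sqrt{\Op(g)}\|_2\le\|\sqrt f-\sqrt g\|_{L^2}$. Hence
$\cI(\Op(f))\le\hbar^2\int|\nabla\sqrt f|^2$. Also
$\vartheta(b,\Sigma)=\Op(\cN(b,\Sigma-\frac\hbar2\I))$ for small $\hbar$.

\emph{Case (b).} Here $\Q_{\sigma_s^\hbar}=f_s*\gamma_{\sqrt\hbar}$,
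so~\eqref{H1} holds. Quantizing classical optimal plans for $\mathbf f$ gives
$\cB_\tau(\bsig^\hbar)\le\Bcl(\mathbf f)+d\hbar$. Put
\[
\phi_s^0(x)=\sup_{y\in\supp f_s}\bigl(x\cdot y-\psi_s(y)\bigr),\qquad
\tilde\phi_s=\max\bigl(\phi_s^0,\tfrac12|x|^2-C_0\bigr).
\]
The functions $\phi_s^0\le\phi_s$ are Lipschitz, so they lie below
$\frac12|x|^2$ outside some ball. For large $C_0$ we have $\tilde\phi_s=\phi_s^0$
on that ball. Hence the $\tilde\phi_s$ satisfy~\eqref{eq:constraint}. Their
conjugates $\tilde\psi_s$ are convex, grow at most quadratically, and satisfy
$\tilde\psi_s\le\psi_s$ on $\supp f_s$. Choose $\chi\in C_c^\infty$ with
$\chi\ge f_s$. Since $\tilde\psi_s*\gamma_{\sqrt\hbar}\ge\tilde\psi_s$,
\[
\int(\tilde\psi_s*\gamma_{\sqrt\hbar}-\tilde\psi_s)f_s
\le\int\tilde\psi_s\,(\chi*\gamma_{\sqrt\hbar}-\chi)=O(\hbar).
\]
The dual lower bound now gives
$\Bcl(\mathbf f*\gamma_{\sqrt\hbar})\ge\Bcl(\mathbf f)-O(\hbar)$,
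and~\eqref{H2} follows.\qed

\section{Almost optimal plans: restriction and rigidity}\label{sec:rigid}

In this section $\hbar=1$.

\subsection{The optimality defect}

A \emph{plan} is a family $\bpi=(\pi_s)_{s\in[N]}$ of finite-energy couplings
with a common first marginal $\rho$. Its second marginals $\bsig$ are its
\emph{inputs}. We realize $(X,Y_s)\sim\Q_{\pi_s}$ on one probability space,
with the $Y_s$ conditionally independent given $X$. Put
\[
\cJ(\bpi):=\sum_s\alpha_s\E\bigl[|X|^2-2X\cdot Y_s\bigr],\qquad
\df(\bpi):=\cJ(\bpi)-\cJ_*(\bsig),
\]
where $\cJ_*(\bsig)$ is the minimum of $\cJ$ over plans with inputs $\bsig$.
By~\eqref{eq:cost}, $\df(\bpi)$ is the excess of the cost of $\bpi$ over
$\cB_\tau(\bsig)$. We record three properties.

First, $\cJ_*\le d$, as one sees by taking products with the vacuum.

Second, $\df(\bpi)$ equals $|\E X-\sum_s\alpha_s\E Y_s|^2$ plus the defect of
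the plan obtained by centering all systems. In particular, the defect is
unchanged if the inputs are displaced by vectors $b_s$ and $\rho$ is displaced
by $\sum_s\alpha_sb_s$.

Third, by the duality theorem~\cite[Cor.~2.3]{GL}, $\cB_\tau$ is a supremum of
trace-norm continuous linear functionals on finite-energy inputs. Hence
$\cJ_*$ is Borel, and $\cJ_*(\E\bsig)\le\E\cJ_*(\bsig)$ for random inputs of
finite mean energy.

The next lemma allows the inputs to lose energy in the limit. This is needed
because rare long jumps can carry a fixed share of the cost.

\begin{lemma}[Stability of almost optimality]\label{lem:usc}
If $\bsig^n\to\bsig$ in trace norm with bounded energies, then
$\limsup_n\cJ_*(\bsig^n)\le\cJ_*(\bsig)$. If $\bpi^n\to\bpi$ in trace norm with
bounded energies and $|X^n|^2$ is uniformly integrable, then
$\df(\bpi)\le\liminf_n\df(\bpi^n)$.
\end{lemma}

\begin{proof}
Under the second set of assumptions, $X^n\cdot Y_s^n$ is uniformly integrable by
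the Cauchy--Schwarz inequality, so $\cJ(\bpi^n)\to\cJ(\bpi)$. Both claims follow
once we approximate any $\pi\in\Gamma_\tau(\rho,\sigma)$ in trace norm by
elements of $\Gamma_\tau(\rho,\sigma^n)$.

We use a device from~\cite{DR}. The operator $M=\sigma^n+(\sigma-\sigma^n)_+$
dominates both $\sigma$ and $\sigma^n$. So there is a contraction $V$ on the
second factor with $V\sqrt M=\sqrt{\sigma^n}$. The marginals of $V\pi V^\dagger$
are at most $\rho$ and $\sigma^n$, and
\[
\|(\I-V)\sqrt\pi\|_2^2\le\|(\I-V)\sqrt M\|_2^2
=\|\sqrt M-\sqrt{\sigma^n}\|_2^2\le\|\sigma-\sigma^n\|_1 .
\]
Thus $V\pi V^\dagger\to\pi$. Complete it to a coupling by adding the product of
the two missing marginals, divided by their common trace.
\end{proof}

\subsection{Approximate restriction}

\begin{prop}[Restriction by a Gaussian measurement]\label{prop:restr}
Let $\bpi$ be a plan and $L>0$. Put $Z=X+LG$ and $q=L/\sqrt{1+L^2}$. For every
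$z$ there is a plan $\bpi^z$ such that $\Q_{\pi_s^z}$ is the conditional law of
$(z+(X-z)/q,\,Y_s)$ given $Z=z$. It satisfies
\[
\E\df(\bpi^Z)\le\df(\bpi)+\frac d{4L^2}.
\]
\end{prop}

\begin{proof}
Let $\hat n_z=\frac12(|\hat R-z|^2-m)$ be the number operator of the first
factor, centered at $z$. Let $\pi_s^z$ be $q^{\hat n_z}\pi_sq^{\hat n_z}$,
normalized. Its first marginal does not depend on $s$. Up to a phase,
\[
q^{\hat n_z}\ket{\tilde x}=e^{-(1-q^2)|\tilde x-z|^2/4}\ket x,\qquad
x=z+q(\tilde x-z).
\]
As $q^{-2}-1=L^{-2}$, the function $\Q_{\pi_s^z}(\tilde x,y)$ is proportional to
$e^{-|x-z|^2/(2L^2)}\Q_{\pi_s}(x,y)$. This is the stated law.

Put $\kappa=\sqrt{1+L^2}-L\le1/(2L)$. Then
\begin{equation}\label{eq:kappa}
Z+(X-Z)/q=X-\kappa G,
\end{equation}
so $\E\cJ(\bpi^Z)=\cJ(\bpi)+d\kappa^2$. The inputs $\bsig^Z$ of $\bpi^Z$ average
to $\bsig$, because their Husimi functions do. Hence
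$\E\cJ_*(\bsig^Z)\ge\cJ_*(\bsig)$.
\end{proof}

\subsection{Rigidity for flat inputs}

Let $\mathbb T$ be the set of tuples $\bT=(T_s)$ of positive definite matrices
with $\sum_s\alpha_sT_s=\I$. For a plan $\bpi$ and $\bT\in\mathbb T$, define the
\emph{transverse displacements}
\[
J_s:=T_s^{-1/2}Y_s-T_s^{1/2}X .
\]
For an integrable function $J$ of $(X,Y_s)$, the \emph{flux} at scale $\ell$ is
\[
\fl_\ell(J):=\inf_{c\in\R^d}\E\bigl|\E[J\mid X+\ell G]-c\bigr| .
\]
It is nonincreasing in $\ell$ and $1$-Lipschitz in $J$ for the $L^1$ norm. We
measure the failure of rigidity by
\begin{align*}
\delta_s(x,T)&:=\inf_{b\in\R^d}
\bigl\|\law(Y_s\mid X=x)-\cN\bigl(b,\Sigma_\tau(T)+\tfrac12\I\bigr)\bigr\|_1,\\
\beta(\bpi,\bT)&:=\osc(X)+\sum_s\E\,\delta_s(X,T_s)\le2+2N .
\end{align*}

\begin{theorem}[Rigidity of almost optimal plans]\label{thm:liouville}
Let $\bpi^k$ be plans, and let $\bT^k$ stay in a compact subset of $\mathbb T$.
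Suppose that, for every $s$,
\begin{enumerate}[label=(\roman*)]
\item $\df(\bpi^k)\to0$;
\item the sequence $Y_s^k$ is flat;
\item the sequence $|J_s^k|^2$ is uniformly integrable;
\item $\lim_{\ell\to\infty}\limsup_k\fl_\ell(J_s^k)=0$.
\end{enumerate}
Then $\beta(\bpi^k,\bT^k)\to0$.
\end{theorem}

\begin{proof}
We may assume $\bT^k\to\bT^\infty$. We may also center all systems, since this
preserves the hypotheses and $\beta$. We drop the index $k$, and also $s$ when
it is fixed. Set
\[
F=(-T^{1/2}\ \ T^{-1/2}),\qquad \Omega_\tau=\Omega\oplus\tau\Omega,\qquad
\hat J=F\binom{\hat R}{\hat S},\qquad
\Xi(T)=\tfrac12\bigl(T+T^{-1}+|\Theta(T)|\bigr).
\]
Then $F\Omega_\tau F^\top=\Theta$ and $[\hat J_j,\hat J_l]=i\Theta_{jl}$, and
\begin{equation}\label{eq:JJ}
\E|J|^2=\Tr(|\hat J|^2\pi)+\tfrac12\Tr(T+T^{-1}).
\end{equation}

\emph{Step 1: $\cI(\sigma_s)\to0$.}
Regard a purification of $\pi$ as a Hilbert--Schmidt operator $A$ into the
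input space, so that $AA^\dagger=\sigma$. Fix a unit vector $e\in\R^d$ and put
$\hat K=e\cdot(\hat S-T\hat R)$. Let $A_t$ be obtained by applying $e^{it\hat K}$
to the purification. This unitary is a tensor product, so
\[
\sigma_t:=A_tA_t^\dagger=e^{it\,e\cdot\hat S}\sigma e^{-it\,e\cdot\hat S}.
\]
Dots will denote derivatives at $t=0$. The spectral law of $\hat K$ in $\pi$,
convolved with a Gaussian of bounded variance, is the law of $e\cdot T^{1/2}J$.
By (iii), these spectral laws have uniformly integrable squares. So there is a
function $\omega(t)\to0$ as $t\downarrow0$ such that, for all $k$ and $t>0$,
\begin{equation}\label{eq:mod}
\|A_t-A\|_2\le Ct,\qquad\|t^{-1}(A_t-A)-\dot A\|_2\le\omega(t).
\end{equation}
The first bound gives $\|\D_h\sigma-\sigma\|_1\le C|h|$. By (ii)
and~\eqref{eq:basic}, Lemma~\ref{lem:wiener} applies to $\sigma_t-\sigma$. Hence
$\|\sigma_t-\sigma\|_1\to0$ for each $t$. By~\eqref{eq:mod},
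$\|\dot\sigma\|_1\le t^{-1}\|\sigma_t-\sigma\|_1+2\omega(t)+Ct$, and therefore
$\|\dot\sigma\|_1\to0$.

We now pass from $\sigma$ to $u=\sqrt\sigma$. Write $A_t=u_tW_t$, with
$u_t=\sqrt{\sigma_t}$ and $\|W_t\|\le1$, and put $W=W_0$. For fixed $t$ we have
$\|u_t-u\|_2\to0$. Thus
\[
\dot A=t^{-1}u(W_t-W)+E,\qquad\|E\|_2\le\omega(t)+o(1).
\]
Inserting this in $\dot\sigma=\dot AA^\dagger+A\dot A^\dagger$ gives
\[
u\dot u+\dot uu=\dot\sigma=uBu+EW^\dagger u+uWE^\dagger,\qquad\|B\|\le4/t .
\]
Here $\dot u=i[e\cdot\hat S,u]$ is Hilbert--Schmidt because the energy is finite.
Take matrix elements in an eigenbasis of $u$, with eigenvalues $u_a$. If
$u_a=u_b=0$ then $\dot u_{ab}=0$. Otherwise
$\dot u_{ab}=\dot\sigma_{ab}/(u_a+u_b)$. Pairing with $\dot u$, we find
\[
\|\dot u\|_2^2\le\Bigl|\sum_{a,b}\overline{\dot\sigma_{ab}}\,
\frac{u_au_b}{(u_a+u_b)^2}B_{ab}\Bigr|+2\|E\|_2\|\dot u\|_2 .
\]
The kernel
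$u_au_b(u_a+u_b)^{-2}=\int_0^\infty r\,u_ae^{-ru_a}\,u_be^{-ru_b}\,dr$ is
positive semidefinite, with diagonal at most $1/4$. So it is a Schur multiplier
of norm at most $1/4$, and the first term is at most $\|\dot\sigma\|_1/t\to0$.
Therefore $\limsup_k\|\dot u\|_2\le2\omega(t)$. Let $t\downarrow0$.

\emph{Step 2: the rescaled inputs are $W_2$-close.}
Put $V_s=T_s^{-1}Y_s=X+D_s$, where $D_s=T_s^{-1/2}J_s$. We claim that
$W_2(\law V_s,\law V_1)\to0$. Along a solution of the continuity equation, $W_2$
is at most the time integral of the $L^2$ norm of the
velocity~\cite[Thm.~8.3.1]{AGS}.

By Step~1 and Lemma~\ref{lem:ens}, the Fisher information of $V_s$ tends to
zero. It decreases along the heat flow. Hence
$W_2(\law V_s,\law(V_s+\ell G))\to0$ for each fixed $\ell$.

Next join $X+\ell G$ to $V_s+\ell G$ by $X+tD_s+\ell G$, $t\in[0,1]$. The
velocity is $w_t=\E[D_s\mid X+tD_s+\ell G]$. Test it against vector fields
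bounded by one, and use~\eqref{eq:lip} and $\E D_s=0$. This gives
\[
\E|w_t|\le\E\bigl|\E[D_s\mid X+\ell G]\bigr|+\ell^{-1}\E|D_s|^2
\le C\fl_\ell(J_s)+C/\ell .
\]
By (iii) and Jensen's inequality, $|w_t|^2$ is uniformly integrable in
$(k,\ell,t)$. So (iv) gives $\lim_\ell\limsup_k\sup_t\E|w_t|^2=0$. Since
$X+\ell G$ does not depend on $s$, the claim follows.

\emph{Step 3: comparison with Gaussian couplings.}
The minimum of $\sum_s\alpha_s\E|J_s|^2$ over plans with inputs $\bsig$ is
\[
\cV_{\bT}(\bsig)=\cJ_*(\bsig)+\sum_s\alpha_s\int y\cdot T_s^{-1}y\;\Q_{\sigma_s}(y)\,dy .
\]
It satisfies Jensen's inequality. It is unchanged when, for some $z$, each
$\sigma_s$ is displaced by $T_sz$. We claim that
\begin{equation}\label{eq:upper}
\limsup_k\cV_{\bT}(\bsig)\le\sum_s\alpha_s\Tr\Xi(T_s^\infty).
\end{equation}
By Step~2 there are random vectors $Y_s'\sim\Q_{\sigma_s}$ and $V\sim\law V_1$
with $\E|Y_s'-T_sV|^2\to0$. Fix $\ell$ and put $Z=V+\ell G$. Using the ensemble
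of $\sigma_s$ from Lemma~\ref{lem:ens}, define
\[
\omega_s^Z=\D_{-T_sZ}\,\E\bigl[\proj{v_{Y_s'}}\bigm|Z\bigr],\qquad
\theta_s^\ell=\Op\bigl(\cN(0,\ell^2(T_s^\infty)^2)\bigr).
\]
Then $\cV_{\bT}(\bsig)\le\E\cV_{\bT}(\boldsymbol\omega^Z)$. By Step~1,
$\E\,n(Y_s')\to0$. So replacing $v_{Y_s'}$ by $\ket{T_sV}$ changes $\omega_s^Z$ by
$o(1)$ in mean trace norm. It also changes the second moments of
$\E\omega_s^Z$ by $o(1)$. Since $V$ is flat, the law of $(Z,V-Z)$ is
$o(1)$-close in total variation to $\law(Z)\otimes\gamma_\ell$. Consequently
$\E\|\omega_s^Z-\theta_s^\ell\|_1\to0$, and the second moments of $\E\omega_s^Z$
converge to those of $\theta_s^\ell$. In particular the random energies are
tight. Lemma~\ref{lem:usc} shows that
$(\cJ_*(\boldsymbol\omega^Z)-\cJ_*(\boldsymbol\theta^\ell))_+\to0$ in
probability. The convergence also holds in mean, because $\cJ_*\le d$. Thus
\[
\limsup_k\cV_{\bT}(\bsig)\le\cV_{\bT^\infty}(\boldsymbol\theta^\ell).
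\]

It remains to bound the right side for large $\ell$. Fix $s$ and $\eta>0$, and
take $T=T_s^\infty$. By Williamson's theorem, a quadratic Hamiltonian with
matrix $K\succ0$ has a Gaussian ground state of energy
$\frac12\Tr|K^{1/2}\Omega_\tau K^{1/2}|$. As $K\downarrow F^\top F$ this tends to
$\frac12\Tr|\Theta|$, by polar decomposition of $F$. After adding a small
multiple of the identity, we obtain a $2d\times2d$ covariance matrix $\Sigma$
with
\[
\Sigma+\tfrac i2\Omega_\tau\succ0,\qquad
\Tr F\Sigma F^\top\le\tfrac12\Tr|\Theta|+\eta .
\]
For large $\ell$ put
\[
\Sigma'=\Sigma+\binom{\I}{T}(\ell^2\I-\Sigma_{11})\,(\I\ \ T)\succeq\Sigma .
\]
Then $F\Sigma'F^\top=F\Sigma F^\top$, $\Sigma'_{11}=\ell^2\I$ and
$\Sigma'_{22}=\ell^2T^2+O(1)$. Hence
\[
P:=(\ell^2T^2+\tfrac12\I)^{1/2}(\Sigma'_{22})^{-1/2}=\I+O(\ell^{-2}).
\]
Let $\Sigma''=(\I\oplus P)\Sigma'(\I\oplus P)^\top$. The matrix
$\Sigma''+\frac i2\Omega_\tau$ is congruent to
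$\Sigma'+\frac i2\Omega_\tau+O(\ell^{-2})$, so it is positive for large $\ell$.
The centered Gaussian state with covariance $\Sigma''$ has marginals
$\vartheta(0,\ell^2\I)$ and $\theta_s^\ell$. The first does not depend on $s$.
Finally $\Tr F\Sigma''F^\top=\Tr F\Sigma F^\top+O(1/\ell)$, since $(P-\I)Y$ has
$L^2$ norm $O(1/\ell)$ when $Y$ has covariance $\Sigma'_{22}$.
Using~\eqref{eq:JJ}, and letting $\ell\to\infty$ and $\eta\to0$, we
get~\eqref{eq:upper}.

\emph{Step 4: saturation and the Stein equation.}
Write $\Theta=O|\Theta|$ with $O$ real orthogonal. As $\Theta$ is
antisymmetric, $O$ commutes with $|\Theta|$ and $-O\Theta=|\Theta|$. For
$\hat B=(\I+iO)\hat J$, the commutation relations and~\eqref{eq:JJ} give
\[
\sum_j\|\hat B_j\sqrt\pi\|_2^2=2\Tr(|\hat J|^2\pi)-\Tr|\Theta|
=2\bigl(\E|J|^2-\Tr\Xi\bigr).
\]
This quantity is nonnegative for each $s$. By (i) and~\eqref{eq:upper}, its
weighted sum over $s$ tends to zero. Hence $\|\hat B_j\pi\|_1\to0$.

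Let $\zeta=(x,y)$. By the Weyl relations, left multiplication by the canonical
vector acts on Wigner functions as $\zeta+\frac i2\Omega_\tau\nabla$. So it acts
on Husimi functions as $\zeta+\frac12\nabla+\frac i2\Omega_\tau\nabla$. Taking
the real part of $\Q_{\hat B\pi}$ yields
\begin{equation}\label{eq:stein}
\bigl\|(F\zeta)\Q_\pi+M\nabla\Q_\pi\bigr\|_1\longrightarrow0,\qquad
M:=\tfrac12(F-OF\Omega_\tau).
\end{equation}
Note that $MF^\top=\frac12(T+T^{-1}-O\Theta)=\Xi\succeq\I$.

\emph{Step 5: reconstruction.}
The kernel of $F$ is the graph of $T$, and $FM^\top\Xi^{-1}=\I$. We may thus
define a random vector $U$ by
\[
(X,Y)=(U,TU)+M^\top\Xi^{-1}J .
\]
Let $p(u,w)$ be the density of $(U,J)$. In these coordinates~\eqref{eq:stein}
reads $\|wp+\Xi\nabla_wp\|_1\to0$. Let $\nu$ be the density of $\cN(0,\Xi)$, so
that $wp+\Xi\nabla_wp=\nu\,\Xi\nabla_w(p/\nu)$. Apply the Gaussian
$L^1$-Poincar\'e inequality $\int|h-\int h\nu|\,\nu\le C\int|\nabla h|\,\nu$ to
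$h=p(u,\cdot)/\nu$, and integrate in $u$. This gives
\begin{equation}\label{eq:factor}
\|p-p_U\otimes\nu\|_1\longrightarrow0,
\end{equation}
where $p_U$ is the density of $U$.

We have $X=U+P_1J$ and $T^{-1}Y=U+P_2J$ with bounded matrices $P_1,P_2$. By (ii)
and~\eqref{eq:factor}, the sequence $p_U*\cN(0,P_2\Xi P_2^\top)$ is flat. Hence
so is $p_U*\gamma_L$, for a fixed large $L$. Translating $U$ by $h$ translates
$(X,Y)$ by $(h,Th)$, so~\eqref{eq:lip} gives $\|p_U(\cdot-h)-p_U\|_1\le C|h|$.
Lemma~\ref{lem:wiener}, applied to $p_U(\cdot-h)-p_U$, shows that $U$ is flat.

It now follows from~\eqref{eq:factor} that
$\|\law(X,J)-p_U\otimes\nu\|_1\to0$. So $X$ is flat, and the conditional law of
$J$ given $X$ approaches $\nu$ in mean total variation. Since
$Y=TX+T^{1/2}J$ and $T^{1/2}\Xi T^{1/2}=\Sigma_\tau(T)+\frac12\I$, we conclude
that $\beta\to0$.
\end{proof}

\section{The semiclassical limit: blow-up and consequences}\label{sec:limit}

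Fix admissible inputs along $\hbar_n\to0$, and optimal plans $\bpi^n$. Put
$\eps=\sqrt{\hbar_n}$. In Sections~\ref{sub:lin}--\ref{sub:end}, the plans and
their variables $X,Y_s$ are expressed in Planck units.

\subsection{Linearization at the Planck scale}\label{sub:lin}

Let $\psi_s^n,\phi_s^n,g_s^n,\cC^n$ be the classical objects attached to the
Husimi functions of the inputs, in Planck units. Put
$X_s'=\nabla\psi_s^n(Y_s)\in\cC^n$, and let $\sH_s=H_s(\eps Y_s)$, where $H_s$ is
the Hessian of the limiting potential in the original units. We set $H_s=\I$
outside a set of full $f_s$-measure on which~\eqref{eq:MA} applies. Then
$\sH_s\succeq\alpha_s\I$, and $\sH_s$ is tight by~\eqref{H1}.

By~\eqref{H1} and Proposition~\ref{prop:stab}, for any tight sequence of random
vectors $h$ and any $p\in\partial\psi_s^n(Y_s+h)$,
\begin{equation}\label{eq:taylor}
\begin{aligned}
p&=X_s'+\sH_sh+\oP,\\
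\psi_s^n(Y_s+h)&=\psi_s^n(Y_s)+X_s'\cdot h+\tfrac12h\cdot\sH_sh+\oP .
\end{aligned}
\end{equation}
By~\eqref{H2}, \eqref{eq:cost} and~\eqref{eq:dual},
\begin{equation}\label{eq:apriori}
\sup_n\E\,g_s^n(X,Y_s)<\infty .
\end{equation}

\begin{prop}[Local affine structure]\label{prop:lin}
There are continuous maps $\bT^n:\R^d\to\mathbb T$ and Borel maps
$c_s^n:\R^d\to\R^d$ with $\sum_s\alpha_sc_s^n(z)=z$, such that the following
statements hold. Here $L>0$ is fixed and $Z=X+LG$.
\begin{enumerate}[label=(\alph*)]
\item $T_s^n(X)$ and $T_s^n(Z)$ both equal $\sH_s^{-1}+\oP$. Also
$T_s^n(\cdot/\eps)\to T_s$ $\bar f$-almost everywhere.
\item $X_s'-X$ and $\xi_s:=\sH_s^{-1/2}(X_s'-X)$ are tight. Every limit in law
of $\xi_s$ has finite second moment.
\item $\E[\,|Y_s-c_s^n(Z)|^2\mid Z]$ is tight, and
\[
T_s^n(Z)^{-1/2}\bigl(Y_s-c_s^n(Z)\bigr)-T_s^n(Z)^{1/2}(X-Z)=\xi_s+\oP .
\]
\item $\limsup_n\E\osc(Y_s\mid Z)$ tends to zero as $L\to\infty$.
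\end{enumerate}
\end{prop}

\begin{proof}
(b) Young's inequality for $\phi_s^n(X)$ gives, for every $h$,
\[
g_s^n(X,Y_s)\ge X\cdot h-\psi_s^n(Y_s+h)+\psi_s^n(Y_s).
\]
Take for $h$ the unit vector along $X-X_s'$. By~\eqref{eq:taylor}
and~\eqref{eq:apriori}, $X-X_s'$ is tight. Then take $h=\sH_s^{-1}(X-X_s')$, which
gives $g_s^n(X,Y_s)\ge\frac12|\xi_s|^2-\oP$. Fatou's lemma completes the proof.

(a) Extend the limiting tuple $(T_s)$ by $(\I,\dots,\I)$ outside a set of full
$\bar f$-measure where~\eqref{eq:MA} holds. Its mollification
$(T_s^{(r)})$ at scale $r$ is Lipschitz and takes values in $\mathbb T$. By (b)
and Proposition~\ref{prop:stab}, $\eps X-\nabla\psi_s(\eps Y_s)=\oP$. Therefore
\[
\E|T_s^{(r)}(\eps X)-\sH_s^{-1}|\longrightarrow\int|T_s^{(r)}-T_s|\,\bar f,
\]
and the right side vanishes as $r\to0$. Set $T_s^n=T_s^{(r_n)}(\eps\,\cdot)$,
where $r_n\to0$ slowly enough that the left side tends to zero and
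$\eps/r_n\to0$.

(c) Let $x(z)$ be a Borel choice of a nearest point of $\cC^n$ to $z$. Put
\[
y_s(z)=\nabla\phi_s^n(x(z)),\qquad c_s^n(z)=y_s(z)+T_s^n(z)(z-x(z)).
\]
Then $\sum_s\alpha_sc_s^n(z)=z$. The variable $|Z-x(Z)|\le|Z-X_1'|$ is tight and
is a function of $Z$. Inequality~\eqref{eq:gap} with $x'=x(Z)$ gives
\[
|Y_s-y_s(Z)|^2\le C\bigl(g_s^n(X,Y_s)+|X-Z|^2+|Z-x(Z)|^2\bigr).
\]
This proves the first claim, and shows that $h=y_s(Z)-Y_s$ is tight. Since
$x(Z)\in\partial\psi_s^n(Y_s+h)$, formula~\eqref{eq:taylor} and (a) give
$Y_s-c_s^n(Z)=T_s^n(Z)(X_s'-Z)+\oP$. The second claim follows.

(d) We have
$\E\osc(Y_s\mid Z)=\int\|\law(Y_s+h,Z)-\law(Y_s,Z)\|_1\,\gamma_1(dh)$. Replace $Z$
by $X_s'+LG$. The joint density then becomes
$\Q_{\sigma_s}(y)\gamma_L(z-\nabla\psi_s^n(y))$. By~\eqref{eq:lip}, the integrand
is therefore at most
\[
2\E\min\Bigl(2,\frac{|X-X_s'|}L\Bigr)+\|\Q_{\sigma_s}(\cdot-h)-\Q_{\sigma_s}\|_1
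+\E\min\Bigl(2,\frac{|\nabla\psi_s^n(Y_s-h)-X_s'|}L\Bigr).
\]
The middle term tends to zero by~\eqref{H1}, since the translation has length
$\eps|h|$ in the original units. Both numerators are tight. Let $n\to\infty$
and then $L\to\infty$.
\end{proof}

\subsection{The blow-up argument}

\begin{prop}[Absence of Planck-scale oscillations]\label{prop:blow}
As $n\to\infty$,
\[
\osc(X)+\sum_s\E\,\delta_s\bigl(X,T_s^n(X)\bigr)\longrightarrow0 .
\]
\end{prop}

\begin{proof}
Suppose that this quantity is at least $\eta>0$ along a subsequence. We will
construct plans that contradict Theorem~\ref{thm:liouville}.

Let $\chi$ range over the nearest-point projections onto the centered balls of
integer radius. After a diagonal extraction, each $\xi_s$ converges in law, and
the limits
\[
v_{s,\chi}(\ell)=\lim_n\E\bigl|\E[\chi(\xi_s)\mid X+\ell G]\bigr|^2,
\qquad\ell\in\N,
\]
exist. They are nonincreasing in $\ell$, so they have limits
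$v_{s,\chi}(\infty)$.

\emph{Limit plans.} For $L\in\N$, restrict $\bpi^n$ at $Z=X+LG$ as in
Proposition~\ref{prop:restr}. Then displace the first system by $-Z$ and the
$s$-th input by $-c_s^n(Z)$. This gives a random plan $\bpi^{n,L}$ with
$\E\df(\bpi^{n,L})\le d/(4L^2)$. Its Husimi functions are the conditional laws of
$((X-Z)/q,\,Y_s-c_s^n(Z))$ given $Z$. By Proposition~\ref{prop:lin}(c), the
random numbers
\[
e^{n,L}=\E\Bigl[|X-Z|^4+\sum_s|Y_s-c_s^n(Z)|^2\Bigm|Z\Bigr]
\]
are tight. So the laws of $\bpi^{n,L}$ are tight for the trace-norm topology.
After a further extraction, $(\bpi^{n,L},\bT^n(Z),e^{n,L})$ converges in law for
each $L$. Denote the limit by $(\bpi^L,\bT^L,e^L)$. By
Proposition~\ref{prop:lin}(a), $\bT^L\in\mathbb T$ almost surely, and its law
does not depend on $L$. Let $J_s^L$ be the transverse displacements of
$(\bpi^L,\bT^L)$.

The functionals $\beta$, $\osc(Y_s)$ and $\fl_\ell(\chi(J_s))$ are bounded and
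continuous in $(\bpi,\bT)$. Indeed, after multiplying conditional laws by the
density of the conditioning variable, each is seen to be Lipschitz in
$\Q_{\pi_s}\in L^1$. Their expectations therefore pass to the limit.

\emph{Defect and flatness.} Skorokhod's representation theorem,
Lemma~\ref{lem:usc} and Fatou's lemma give the first statement below.
Proposition~\ref{prop:lin}(d) gives the second:
\begin{equation}\label{eq:b1}
\E\df(\bpi^L)\le\frac d{4L^2},\qquad\lim_{L\to\infty}\E\osc(Y_s^L)=0 .
\end{equation}

\emph{Uniform integrability.} By Proposition~\ref{prop:lin}(c)
and~\eqref{eq:kappa}, the transverse displacement of $\bpi^{n,L}$ is
\begin{equation}\label{eq:Jn}
\xi_s+\kappa\,T_s^n(Z)^{1/2}G+\oP,\qquad\kappa\le1/(2L).
\end{equation}
The limit law of $\xi_s$ does not depend on $L$ and has finite second moment.
So the laws of $|J_s^L|^2$, averaged over the random plan, are uniformly
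integrable in $L$. By the de la Vall\'ee Poussin criterion there is a
superlinear function $\Psi\ge0$ with
\begin{equation}\label{eq:b2}
\sup_L\E\,\Psi(|J_s^L|^2)<\infty .
\end{equation}

\emph{Flux.} Let $\ell\le L$ be an even integer. Given $Z$, observing
$(X-Z)/q$ with noise of size $\ell$ amounts to observing $X$ with noise of size
$q\ell$. This observation and $Z$ are together equivalent to one observation of
$X$ with noise of size $(L^{-2}+(q\ell)^{-2})^{-1/2}\ge\ell/2$. In the
definition of the flux, choose the constant $\E[\chi(\xi_s)\mid Z]$.
By~\eqref{eq:Jn} and the orthogonality of conditional expectations,
\[
\E\fl_\ell(\chi(J_s^L))\le
\bigl(v_{s,\chi}(\ell/2)-v_{s,\chi}(\infty)\bigr)^{1/2}+C/L .
\]
The truncation is removed by~\eqref{eq:b2}, so
$\lim_\ell\limsup_L\E\fl_\ell(J_s^L)=0$. Choose scales $\ell_i$ such that, for
all $s$,
\begin{equation}\label{eq:b3}
\limsup_L\E\fl_{\ell_i}(J_s^L)<4^{-i},\qquad i\in\N .
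\end{equation}

\emph{The failure of rigidity persists.} By convexity of $\osc$,
\[
\E\osc\bigl((X-Z)/q\mid Z\bigr)\ge\osc(X)-2\|\gamma_q-\gamma_1\|_1 .
\]
The conditional law of $Y_s$ given $X$ is unchanged by conditioning on $Z$, and
$T_s^n(Z)=T_s^n(X)+\oP$. Hence $\E\beta(\bpi^L,\bT^L)\ge\eta/2$ for large $L$.
Since $\beta$ is bounded, there is $p_0>0$ with
\begin{equation}\label{eq:b4}
\PP\bigl(\beta(\bpi^L,\bT^L)\ge\eta/4\bigr)\ge p_0\qquad\text{for all large }L .
\end{equation}

\emph{Selection.} By~\eqref{eq:b1}, \eqref{eq:b2}, \eqref{eq:b3} and Markov's
inequality, there is a constant $A$ with the following property. For each $k$
and all large $L$, with probability greater than $1-p_0$, the pair
$(\bpi^L,\bT^L)$ satisfies, for all $s$,
\begin{gather*}
\df(\bpi)\le\tfrac1k,\qquad\osc(Y_s)\le\tfrac1k,\qquad T_s\succeq A^{-1}\I,\\
\int\Psi(|J_s|^2)\,\Q_{\pi_s}\le A,\qquad
\fl_{\ell_i}(J_s)\le A2^{-i}\quad(i\le k).
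\end{gather*}
By~\eqref{eq:b4}, one such realization also has $\beta\ge\eta/4$. Choosing one
for each $k$ contradicts Theorem~\ref{thm:liouville}.
\end{proof}

\subsection{From Husimi functions to density operators}\label{sub:end}

\begin{proof}[Proof of Theorem~\ref{thm:trace}]
Since $X$ is flat, $\|\law X-\law(X+LG)\|_1\to0$ for each $L$.
By~\eqref{eq:lip},
\[
\|\law(X+LG)-\law(X_1'+LG)\|_1\le\E\min(2,|X-X_1'|/L),
\]
which is small for large $L$, uniformly in $n$. The density of
$\eps(X_1'+LG)$ is $\bar f^n*\gamma_{\eps L}$. It tends to $\bar f$ in $L^1$ by
Proposition~\ref{prop:stab}. Thus, in the original units,
\begin{equation}\label{eq:husimi}
\|\Q_{\rho^\hbar}-\bar f\|_1\longrightarrow0 .
\end{equation}
Let $a_n$ be the operator $\rho^\hbar-\Op(\bar f)$, expressed in Planck units.
By~\eqref{eq:husimi} and~\eqref{eq:basic}, $\int\D_ha_n\,\gamma_1(dh)\to0$. To
apply Lemma~\ref{lem:wiener} we need equicontinuity under displacements. For
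Toeplitz states this follows from~\eqref{eq:lip}.

For $\rho$, condition $\pi_1$ on the coherent state $\ket y$ of the input. This
gives $\rho=\E\rho^{Y_1}$, where $\Q_{\rho^y}=\law(X\mid Y_1=y)$. The state
$\omega=\E\,\D_{-X_1'}\rho^{Y_1}$ has Husimi function $\law(X-X_1')$. Let $W_h$ be
the Weyl operator that implements $\D_h$. The maps $\D_h$ commute with one
another, so
\[
\|\D_h\rho-\rho\|_1\le\E\bigl\|(\D_h-\mathrm{id})\D_{-X_1'}\rho^{Y_1}\bigr\|_1
\le2\bigl(\Tr\omega|W_h-\I|^2\bigr)^{1/2}.
\]
Here $\Tr\omega|W_h-\I|^2=2-2e^{|h|^2/4}\,\E\cos(\Omega h\cdot(X-X_1'))$. By
tightness of $X-X_1'$, this tends to zero as $h\to0$, uniformly in $n$.
Lemma~\ref{lem:wiener} gives $\|a_n\|_1\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
By~\eqref{eq:husimi} and Proposition~\ref{prop:lin}(a),
$T_s^n(X)=T_s(\eps X)+\oP$. Hence $\E\,\delta_s(X,T_s(\eps X))\to0$. Choose a
Borel near-minimizer $b(x)$ in the definition of $\delta_s$. The two laws
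compared there are the Husimi functions of the conditional state and of
$\vartheta(b(x),\Sigma_\tau(T_s(\eps x)))$.

If the Husimi functions of a sequence of states converge in $L^1$ to that of a
state, then the states converge in trace norm. Indeed, they converge in the
weak-$*$ topology by injectivity of $\Q$, and weak-$*$ convergence of states to
a state implies norm convergence~\cite[Ch.~11]{Hol}. After centering at $b(x)$,
our Gaussian states lie in a compact set with probability close to one.
Together with~\eqref{eq:husimi}, this proves~\eqref{eq:local} with
$b_s^\hbar=\eps\,b(\cdot/\eps)$.

The variable $Y_s-b(X)$ is tight, and $\eps X-\nabla\psi_s(\eps Y_s)=\oP$. The
subdifferential $\partial\phi_s$ is continuous at points of differentiability,
so $\eps Y_s-\nabla\phi_s(\eps X)=\oP$. Hence $b_s^\hbar\to\nabla\phi_s$ in
$\bar f$-measure.

For $\tau=-1$, the conditional state is $\Phi_s(\proj{v_x})$, where $v_x$ is the
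ensemble of $\rho$. Put $u=\sqrt\rho$. The last identity in~\eqref{eq:basic}
extends by continuity to Hilbert--Schmidt operators, and gives
\[
\int|\langle x|v_x\rangle|^2\Q_\rho\,dx
=\int\frac{\langle x|u|x\rangle^2}{(2\pi)^m}\,dx
=\int\Tr(u\,\D_hu)\,\gamma_1(dh)
\ge1-\frac12\int\|\D_h\rho-\rho\|_1\,\gamma_1(dh).
\]
The right side tends to $1$ by Theorem~\ref{thm:trace}. Channels contract the
trace norm, so $v_x$ may be replaced by $\ket x$.
\end{proof}

\subsection{Spectrum and entropy}

\begin{proof}[Proof of Corollary~\ref{cor:spec}]
We use the original units. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the
eigenvalues of $\rho^\hbar$. Put $v_0=(2\pi\hbar)^m$ and
$\lambda^\hbar(t)=\lambda_{\lceil t/v_0\rceil}/v_0$ for $t>0$. The Berezin--Lieb
inequalities~\cite{Sim} give, for $c>0$,
\[
\int(\bar f*\gamma_{\sqrt\hbar}-c)_+\le\Tr\bigl(\Op(\bar f)-cv_0\bigr)_+
\le\int(\bar f-c)_+ .
\]
The map $A\mapsto\Tr(A-cv_0)_+$ is $1$-Lipschitz in trace norm. So
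Theorem~\ref{thm:trace} yields $\int(\lambda^\hbar-c)_+\to\int(\bar f-c)_+$.
These are convex functions of $c$, and their derivatives converge wherever the
limit is differentiable. This is the Weyl law. It implies that $\lambda^\hbar$
converges almost everywhere to the decreasing rearrangement of $\bar f$.

For the entropy we need a majorant. Let $\bar Y=\sum_s\alpha_sY_s$. Then
\[
\sum_s\alpha_s|X-Y_s|^2=|X-\bar Y|^2+\sum_s\alpha_s|\bar Y-Y_s|^2 .
\]
The last sum has expectation at least $\Bcl$ of the Husimi functions,
so~\eqref{H2} gives $\E|X-\bar Y|^2\le C\hbar$. Put $e(X)=\E[Y_1\mid X]$. By
conditional independence, $\alpha_1^2\,\E|Y_1-e(X)|^2\le C\hbar$. For $r>0$ define
\[
E_y=v_0^{-1}\int_{|e(x)-y|\le r\sqrt\hbar}\proj x\,dx .
\]
Then $0\le E_y\le\I$, $\int E_y\,dy\le Cr^dv_0\I$, and
$\E\Tr[\rho^{Y_1}(\I-E_{Y_1})]\le Cr^{-2}$. For a finite-rank projection $P$,
splitting $P\sqrt{\rho^y}$ by $E_y$ and $\I-E_y$ gives
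\[
\Tr P\rho^y\le2\Tr PE_y+2\Tr\rho^y(\I-E_y).
\]
Integrate this against $\Q_{\sigma_1^\hbar}$ on the set where
$\Q_{\sigma_1^\hbar}\le K$. The complement has mass at most $CK^{1-p}$. With
$v=v_0\rank P$, we obtain
\[
\Tr P\rho^\hbar\le C\bigl(Kr^dv+r^{-2}+K^{1-p}\bigr).
\]
Choosing $K=r^d=v^{-1/3}$ when $v\le1$ gives $\Tr P\rho^\hbar\le Cv^a$, for some
$a\in(0,1)$. Hence $\lambda^\hbar(t)\le Ct^{a-1}$.

The energy of $\rho^\hbar$ is bounded, and the $j$-th eigenvalue of $|\hat R|^2$
is at least $\hbar j^{1/m}/C$. Thus $\int t^{1/m}\lambda^\hbar(t)\,dt\le C$, and
$\lambda^\hbar(t)\le Ct^{-1-1/m}$. By dominated convergence,
\[
\Ent(\rho^\hbar)+\log v_0=-\int\lambda^\hbar\log\lambda^\hbar
\longrightarrow\Ent(\bar f)\in\R .
\]

For the inputs, the Berezin--Lieb inequality gives
$\Ent(\sigma_s^\hbar)+\log v_0\le\Ent(\Q_{\sigma_s^\hbar})$. By~\eqref{H1} and
lower semicontinuity of the relative entropy with respect to $\gamma_1$, we have
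$\limsup\Ent(\Q_{\sigma_s^\hbar})\le\Ent(f_s)$. Finally, \eqref{eq:MA} and
Jensen's inequality give
\[
\sum_s\alpha_se^{(\Ent(f_s)-\Ent(\bar f))/d}
=\sum_s\alpha_s\exp\Bigl(\frac1d\int\bar f\log\det T_s\Bigr)
\le\sum_s\frac{\alpha_s}d\int\bar f\,\Tr T_s=1 .
\]
This proves~\eqref{eq:BM}.
\end{proof}

\subsection{Concentration on a lattice above the threshold}

The example uses cells in which the input has a definite parity. This is
almost invisible in the Husimi function, but it prevents a coupling from
telling a point of a cell from its reflection.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Use Planck units. Divide the cube, which now has side $\hbar^{-1/2}$, into $k^d$
cells of side $a$. Choose $k\to\infty$ such that $a\to\infty$ and
$a^2=o(\lambda_\hbar)$. Extend the tiling to $\R^d$, and let $c(y)$ be the center
of the cell containing $y$.

Let $u$ be the uniform density on $[-a/2,a/2]^d$, and let $\Pi$ be the parity
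operator. It commutes with $\Op(u)$. Let $\omega$ be $\Op(u)(\I+\Pi)$, normalized
to be a state. By~\eqref{eq:basic},
\[
|\langle y|\Op(u)\Pi|y\rangle|\le\int u(x)e^{-(|x|^2+|y|^2)/2}dx
\le Ca^{-d}e^{-|y|^2/2}.
\]
Therefore $\|\Q_\omega-u\|_1\to0$ and $\int|y|^2\Q_\omega=a^2(d/12+o(1))$. Put
$\omega_c=\D_c\omega$ and $\sigma=k^{-d}\sum_c\omega_c$, where $c$ runs over the
centers of the $k^d$ cells. Then~\eqref{H1} holds. Comparison with
$k^{-d}\sum_c\proj c\otimes\omega_c$ shows that every optimal plan $\pi$ satisfies
\begin{equation}\label{eq:ex}
\E|X-Y|^2\le a^2(d/12+o(1)).
\end{equation}
In the original units the right side is $O(a^2\hbar)=O(k^{-2})$. This gives
the bound on $\cB_\tau$ and the $W_2$ convergence.

We claim that the law $P$ of $(X,Y)$ is almost invariant under the reflection
$(x,y)\mapsto(x,2c(y)-y)$. Let
$A=(k^{-d/2}\sqrt{\omega_c})_c:L_2\to\bigoplus_cL_2$, so that $A^\dagger A=\sigma$.
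Measuring $X$ on the first factor of $\pi$ produces a positive operator-valued
measure on the second factor, with total mass $\sigma$. It can be written as
$A^\dagger E(\cdot)A$, where $E$ is a positive operator-valued measure on
$\bigoplus_cL_2$ with total mass $\I$. Hence
\[
P(dx,dy)=(2\pi)^{-m}\langle y|A^\dagger E(dx)A|y\rangle\,dy .
\]
Replace the vector $A\ket y$ by its component of index $c(y)$, or by zero if $y$
lies outside the cube. The squared norm of the error, integrated against
$(2\pi)^{-m}dy$, is the mass of $\Q_\omega$ outside its cell. This is $o(1)$. By
the Cauchy--Schwarz inequality, $P$ changes by $o(1)$ in total variation. The
new measure is exactly invariant: since $\omega$ is supported on even vectors,
$\sqrt{\omega_c}\ket{2c-y}$ and $\sqrt{\omega_c}\ket y$ agree up to a phase. This
proves the claim.

Let $P'$ be the minimum of $P$ and its reflection. It is invariant and has
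mass $1-o(1)$. So
\[
\E|X-Y|^2\ge\int|x-c(y)|^2\,dP'+\int|y-c(y)|^2\,dP'.
\]
The last integral is $a^2(d/12-o(1))$. By~\eqref{eq:ex}, $|X-c(Y)|/a\to0$ in
probability. Thus $\Q_\rho$ concentrates on a set whose $f$-measure tends to
zero. Consequently $\|\Q_\rho-\Q_{\Op(f)}\|_1\to2$, and
$\|\rho-\Op(f)\|_1\to2$.
\end{proof}

\appendix
\section{Stability of the classical potentials}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
It suffices to argue along subsequences.

\emph{Convergence of the potentials.} The barycenters $\bar f^n$ have bounded
second moments. By lower semicontinuity, their weak limit points
minimize~\eqref{eq:classical}. So $\bar f^n\to\bar f$ weakly.

Fix $s$ and drop it from the notation. Let $\mathcal O$ be the interior of the
convex hull of $\supp f$, and let $K\subset\mathcal O$ be compact. There are
finitely many small balls $B_i$ of positive $f$-measure such that the convex
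hull of any points $y_i\in B_i$ contains a fixed neighborhood of $K$. Since
$\int|\nabla\psi^n|^2f^n$ is bounded, we can choose $y_i^n\in B_i$ with
$\nabla\psi^n(y_i^n)$ bounded. Monotonicity gives $p\cdot(y_i^n-y)\le C$ for
$y\in K$ and $p\in\partial\psi^n(y)$. So $\partial\psi^n$ is bounded on $K$.

Up to additive constants and a subsequence, $\psi^n$ therefore converges
locally uniformly in $\mathcal O$ to a convex function, and the gradients
converge almost everywhere. The limiting gradient pushes $f$ to $\bar f$. By
uniqueness of the Brenier map it equals $\nabla\psi$ almost everywhere on
$\{f>0\}$, and so the Alexandrov Hessians also agree there. We denote this limit
again by $\psi$. The measures $D^2\psi^n$ converge vaguely to $D^2\psi$ in
$\mathcal O$, and $D^2\psi^n\succeq H^n\,dy$.

\emph{Convergence of the Hessians.} Call a compact set
$K\subset\mathcal O\cap\{f>0\}$ \emph{good} if $fH^{-2}$ is continuous on $K$ and
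the singular part of $D^2\psi$ gives no mass to $K$. By Lusin's theorem, good
sets have $f$-measure arbitrarily close to one. On a good set, vague
convergence gives
\[
\limsup_n\int_K\Tr(H^{-2}H^n)f\le\int_K\Tr(H^{-1})f .
\]
Put $\Delta^n=H^{-1}-(H^n)^{-1}$. By~\eqref{eq:MA} we have $H^n\succeq\alpha\I$, so
\[
\alpha\Tr(\Delta^n)^2\le\Tr(\Delta^nH^n\Delta^n)
=\Tr(H^{-2}H^n)-2\Tr H^{-1}+\Tr(H^n)^{-1}.
\]
The inverses are bounded, so we may let $K$ exhaust $\{f>0\}$. We obtain
\[
\liminf_n\int\bigl[\Tr(H^n)^{-1}-\Tr H^{-1}-\alpha\Tr(\Delta^n)^2\bigr]f\ge0 .
\]
On the other hand, the first identity in~\eqref{eq:MA} gives
\[
\sum_s\alpha_s\int\Tr(H_s^n)^{-1}f_s^n=d=\sum_s\alpha_s\int\Tr(H_s^{-1})f_s,
\]
and replacing $f_s^n$ by $f_s$ on the left costs $o(1)$. Summing over $s$ with
the weights $\alpha_s$ shows that $\Delta_s^n\to0$ in $L^2(f_s)$. Hence
$H_s^n\to H_s$ in $f_s$-measure.

\emph{Convergence of the densities.} Let $g\in C_c(\R^d)$ be nonnegative.
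By~\eqref{eq:MA},
\[
\int(\bar f^n-g)_+=\int\Bigl(1-\frac{g(\nabla\psi^n)\det H^n}{f^n}\Bigr)_+f^n
\longrightarrow\int(\bar f-g)_+ .
\]
Letting $g\to\bar f$ in $L^1$ gives $\|\bar f^n-\bar f\|_1\to0$.

\emph{Expansion at vanishing scales.} Let $\nu_n$ be the total variation of
$D^2\psi^n-H\,dy$, computed with the trace norm on matrices. Then
\[
\nu_n=\Tr D^2\psi^n-\Tr H\,dy+2\Tr(H-H^n)_+\,dy,
\qquad\Tr(H-H^n)_+\le\Tr H\in L^1_{\mathrm{loc}}(\mathcal O).
\]
Let $K$ be good, and let $K_n$ be its closed $r\eps_n$-neighborhood. Vague
convergence gives $\limsup_n\Tr D^2\psi^n(K_n)\le\int_K\Tr H$. With dominated
convergence, this shows that $\nu_n(K_n)\to0$. By Fubini's theorem,
\[
\int_K\eps_n^{-d}\,\nu_n(B_{r\eps_n}(y))\,dy\le Cr^d\nu_n(K_n)\longrightarrow0 .
\]
Along a subsequence, the integrand tends to zero for all $r\in\N$ and
$f$-almost every $y$. Take such a $y$ that is also a Lebesgue point of $H$ and a
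point of differentiability of every $\psi^n$. The convex functions
\[
u_n(h)=\eps_n^{-2}\bigl[\psi^n(y+\eps_nh)-\psi^n(y)-\eps_n\nabla\psi^n(y)\cdot h\bigr]
\]
then have Hessians that converge to the constant $H(y)$, locally in total
variation. By the Poincar\'e inequality, $u_n$ minus a suitable affine function
converges to $\frac12h\cdot H(y)h$ in $L^1_{\mathrm{loc}}$. By convexity, the
functions and their subdifferentials converge locally uniformly. Since
$u_n(0)=0$ and $\nabla u_n(0)=0$, the affine corrections tend to zero. This is
the last assertion.
\end{proof}

\end{document}
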